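\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}

\newcommand{\br}{\mathbf{r}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumptions}{Assumptions}

\begin{document}

\title{The Exact Convergence Rate of Matching Pursuit and $L_2$-Boosting with Shrinkage}
\author{Claude}
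\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case convergence rate of matching pursuit, also known as $L_2$-boosting, for every shrinkage $s\in(0,2)$ and every weakness parameter $t\in(0,1]$. For targets in the convex hull of the dictionary, the worst-case norm of the residual after $n$ steps is $\Theta(n^{-\alpha})$. The exponent $\alpha$ depends only on $t(2-s)$ and is given by an extremal problem for positive definite functions of one variable. For $s=t=1$, this gives the exact order of the pure greedy algorithm, which was known only up to a factor $n^{o(1)}$.

We then evaluate the exponent. It agrees with the best known guarantee, due to Sil'nichenko, when $t(2-s)\le 6/5$, and it is strictly larger when $t(2-s)\ge 4/3$. In particular, we answer the question of Klusowski and Siegel about the rate for small shrinkage. For $t=1$, the exponent increases as $s\to0$ to a constant between $0.3445$ and $0.3470$, whereas the previous guarantee tends to $0.305$.
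\end{abstract}

\section{Introduction}

Gradient boosting \cite{friedman} is one of the most widely used learning methods, and it is almost always run with a small learning rate, called the shrinkage. For the squared loss it is known as $L_2$-boosting \cite{buhlmann}, matching pursuit \cite{mallat}, or the greedy algorithm \cite{devore}. Given a dictionary $\calD$ of unit vectors in a Hilbert space and a target $\bff$, the algorithm starts from the residual $\br_0=\bff$ and iterates
\begin{align}\label{alg}
 \br_{n+1}=\br_n-s\,q_n\bd_n,\qquad \bd_n\in\calD,\qquad q_n:=\ip{\br_n}{\bd_n}\ \ge\ t\sup_{\bd\in\calD}\ip{\br_n}{\bd}.
\end{align}
Here $s$ is the shrinkage, and $t<1$ allows for a base learner that finds the best atom only approximately.

If $\bff$ lies in the convex hull of $\calD$, then some combination of $n$ atoms approximates it with error $O(n^{-1/2})$ \cite{jones}. The iteration \eqref{alg} never revises its coefficients, and it can be slower. Finding its exact order of convergence for $s=t=1$ is an open problem from Temlyakov's monograph \cite{book}. Klusowski and Siegel \cite{ks} identified the exponent $0.182\ldots$ in this case, with an arbitrarily small loss in the lower bound. Their method breaks down for small shrinkage, the regime used in practice, and they pose the rate as $s\to0$ as an open problem.

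In this paper, we find the exact order for all $s$ and $t$. We show that the worst runs of \eqref{alg} may be taken to be asymptotically self-similar, so that their Gram matrices are described by a function of one variable. Two conditions on this function matter: a Lipschitz bound, which expresses greedy selection, and positive definiteness. The known guarantees follow from the first condition and symmetry. For small shrinkage the second condition becomes binding, and the algorithm is faster than those guarantees indicate.

\subsection{Related Work}

\textbf{Upper bounds:} For $s=t=1$, DeVore and Temlyakov \cite{devore} proved the rate $n^{-1/6}$ by comparing the residual with the accumulated length of the steps. We use the same quantity. The exponent was raised to $11/62$ in \cite{konyagin} and to $0.182\ldots$ by Sil'nichenko \cite{sil}. For general parameters, Temlyakov obtained the exponent $\eta/(4+2\eta)$ with $\eta=t(2-s)$ \cite{weak,book}. For $t=1$ and $s\to0$, Nelson and Temlyakov \cite{nelson} obtained $2/7$. To our knowledge, the best exponent in this limit is $0.305$, derived in \cite{ks} by Sil'nichenko's method.

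\textbf{Lower bounds:} For $s=t=1$, instances with rates $n^{-0.27}$ and $n^{-0.1898}$ were given in \cite{lt} and \cite{livshits}. The closest work is \cite{ks}, which gives an instance for every exponent strictly larger than Sil'nichenko's. Its authors state, without full details, that the method extends to $s$ in some interval $(s_0,1)$. As in these works, we design the residuals and the atoms together, and enlarge the dictionary slightly so that it represents the target. Our residuals come from a positive definite kernel, which avoids their inductive estimates.

\textbf{Gram matrices and Fourier analysis:} Describing the runs of an algorithm by their Gram matrices is the basis of performance estimation \cite{drori}. In \cite{goujaud}, such matrices are averaged over cyclic shifts to study cycles of the heavy-ball method, while we average over dilations. Our two estimates of the limiting exponent use Bohman's window \cite{bohman} and sampling of a function together with its derivative, in the spirit of \cite{vaaler}.

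\subsection{Contributions}
\begin{enumerate}
\item We prove upper and lower bounds for \eqref{alg} that match up to constant factors, for all $s\in(0,2)$ and $t\in(0,1]$.
\item We give a necessary and sufficient condition for Sil'nichenko's exponent to be the true one. For $t=1$, it holds if $s\ge4/5$ and fails if $s\le2/3$.
\item We prove that every reduction of the shrinkage strictly improves the exponent. For $t=1$, we locate its limit as $s\to0$ in $(0.3445,\,0.3470)$.
\end{enumerate}

\section{Notations and Definitions}

Bold letters denote elements of a real Hilbert space. We write $\Lip(g)$ for the Lipschitz constant of $g$, and $a_j\asymp b_j$ if $a_j/b_j$ stays between two positive constants. A kernel is called positive definite if all its finite matrices are symmetric and positive semidefinite. For a run of \eqref{alg}, we set
\begin{align*}
 \eta:=t(2-s),\qquad \|\br\|_*:=\sup_{\bd\in\calD}\ip{\br}{\bd},\qquad \ell_n:=s\sum_{k<n}q_k .
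\end{align*}

\begin{assumptions}\label{ass}
\begin{enumerate}
\item The parameters satisfy $0<s<2$ and $0<t\le1$.
\item The dictionary $\calD=-\calD$ consists of unit vectors.
\item The target $\bff$ lies in the closed convex hull of $\calD$.
\end{enumerate}
\end{assumptions}

\begin{definition}[Profiles]
For $\gamma>0$, let $\calP_\gamma$ be the set of Lipschitz functions $g:[0,\infty)\to\bbR$ with $g(0)=0$ and $g(1)=1$ such that the kernel $x^{-\gamma}g(y/x)$ is positive definite on $(0,\infty)$.
\end{definition}

\begin{definition}[Critical Exponent]\label{def:crit}
For $0<\eta\le2$, let
\begin{align}\label{eq:crit}
 \gamma_\eta:=\min\bigl\{\gamma>0:\ \eta\Lip(g)\le\gamma\ \text{ for some }g\in\calP_\gamma\bigr\},\qquad
 \alpha_\eta:=\frac{\gamma_\eta}{2(2+\gamma_\eta)} .
\end{align}
\end{definition}

The minimum is attained, and $\gamma_\eta\ge\eta$, by Lemma \ref{lem:compact}. We compare it with the following explicit exponent.

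\begin{definition}[Sil'nichenko's Exponent]\label{def:sil}
Let
\begin{align*}
 \tau(\gamma):=\frac{\log(1+\gamma)}{2+\gamma},\qquad \Phi(\gamma):=\gamma\Bigl(\frac{2+\gamma}{1+\gamma}\,e^{\tau(\gamma)}-1\Bigr).
\end{align*}
For $0<\eta\le 2$, let $\gamma^{S}_\eta$ be the unique positive solution of $\Phi(\gamma)=\eta$ (Lemma \ref{lem:phi}), and let $\alpha^S_\eta:=\gamma^S_\eta/(4+2\gamma^S_\eta)$.
\end{definition}

For $\eta=2-s$ this is the exponent in \cite{sil,ks}. Its values include $\alpha^S_1=0.182\ldots$ and $\alpha^S_2=0.305\ldots$.

\begin{fact}[Bochner]\label{fact}
Let $g$ be continuous with $g(1)=1$, and put $c(u):=e^{\gamma u/2}g(e^u)$, so that $x^{-\gamma}g(y/x)=(xy)^{-\gamma/2}c(\log y-\log x)$. This kernel is positive definite if and only if $c(u)=\bbE\cos(uX)$ for a real random variable $X$. If $c$ is even and integrable, this is equivalent to nonnegativity of its Fourier transform.
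\end{fact}

\section{Main Results}

Our upper bound rests on a weighted inequality for curves in a Hilbert space.

\begin{proposition}\label{prop:key}
Let $0<\eta\le2$ and $\gamma=\gamma_\eta$. Let $\bR$ be a compactly supported Lipschitz curve on $[0,\infty)$ with $\bR(0)=0$. Let $Q$ be a continuous, compactly supported function such that
\begin{align*}
 |\ip{\bR(x)}{\bR(y)-\bR(y')}|\le Q(x)\,|y-y'|\qquad\text{for all }x,y,y'\ge0 .
\end{align*}
Then
\begin{align}\label{eq:key}
 \gamma\int_0^\infty x^{\gamma-1}\|\bR(x)\|^2\,dx\ \le\ \eta\int_0^\infty x^\gamma Q(x)\,dx .
\end{align}
\end{proposition}

\subsection{The Exact Order of Convergence}

\begin{theorem}\label{thm:rate}
(Matching Bounds) Let $0<s<2$, $0<t\le1$ and $\eta=t(2-s)$. There are constants $c,C>0$, depending only on $s$ and $t$, with the following properties.
\begin{enumerate}[I)]
\item Under Assumptions \ref{ass}, every run of \eqref{alg} satisfies, for all $n\ge1$,
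\begin{align*}
 \|\br_n\|\le C\,n^{-\alpha_\eta}\qquad\text{and}\qquad (1+\ell_n)^{\gamma_\eta}\|\br_n\|^2\le C .
\end{align*}
\item There are $\calD$ and $\bff$ satisfying Assumptions \ref{ass}, and a run of \eqref{alg}, such that for all $n\ge1$,
\begin{align*}
 \|\br_n\|\ge c\,n^{-\alpha_\eta}\qquad\text{and}\qquad \ell_n\ge c\,n^{1/(2+\gamma_\eta)} .
\end{align*}
No atom is used twice, even up to sign. If $t=1$, the maximizing atom is unique at every step.
\end{enumerate}
\end{theorem}

\begin{remark}
The exponent is the same on both sides, and there are no logarithmic factors. One instance gives the lower bound for all $n$.
\end{remark}

\subsection{The Value of the Exponent}

\begin{theorem}\label{thm:value}
(Evaluation) The following statements hold.
\begin{enumerate}[I)]
\item The map $\eta\mapsto\alpha_\eta$ is strictly increasing on $(0,2]$, and $\alpha_\eta\to\alpha_2$ as $\eta\uparrow2$.
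\item We have $\alpha_\eta\ge\alpha^S_\eta$. With $\gamma=\gamma^S_\eta$ and $\tau=\tau(\gamma)$, equality holds if and only if
\begin{align}\label{eq:criterion}
 1-\frac\eta2+e^{\tau}\log(1+\gamma)\int_0^1e^{\gamma\tau x/2}\cos(\omega x)\,dx\ \ge0\qquad\text{for all }\omega\in\bbR .
\end{align}
This condition holds for $\eta\le6/5$ and fails for $\eta\ge4/3$.
\item $0.3445<\alpha_2<0.3470$.
\end{enumerate}
\end{theorem}

\begin{corollary}
Let $t=1$. For $4/5\le s<2$, the worst-case residual has exact order $n^{-\alpha^S_{2-s}}$. For $0<s\le2/3$, it is smaller than this by a positive power of $n$. For all sufficiently small $s$ it is $O(n^{-0.3445})$, and for no $s$ is it $O(n^{-0.347})$.
\end{corollary}

\begin{remark}
When \eqref{eq:criterion} fails, we do not have a closed form for $\alpha_\eta$. The exponent is then specified by \eqref{eq:crit}, which for each $\gamma$ is a linear feasibility problem in the law of the variable $X$ of Fact \ref{fact}.
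\end{remark}

\subsection{Analytical Example}

The following family of profiles is explicit. It shows that the set in \eqref{eq:crit} is nonempty, and it supplies the slack needed in the proof of Theorem \ref{thm:rate}.II. For $\gamma>0$, put $m=1+2/\gamma$ and
\begin{align*}
 h_\gamma(v):=v\Bigl(\frac2{1+v^\gamma}\Bigr)^{m}.
\end{align*}
Its kernel is positive definite, since
\begin{align*}
 x^{-\gamma}h_\gamma(y/x)=\frac{2^m xy}{(x^\gamma+y^\gamma)^m}
 =\frac{2^m}{\Gamma(m)}\int_0^\infty \bigl(xe^{-\lambda x^\gamma}\bigr)\bigl(ye^{-\lambda y^\gamma}\bigr)\lambda^{m-1}\,d\lambda .
\end{align*}
With $w=v^\gamma$, we have $h_\gamma'(v)=2^m(1+w)^{-m-1}(1-(1+\gamma)w)$. The derivative of this expression in $w$ has the sign of $w-1$. Thus $h_\gamma'$ decreases from $2^m$ to $-\gamma/2$ on $[0,1]$ and then increases to $0$. This proves the next statement.

\begin{proposition}\label{prop:example}
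For every $\gamma>0$, we have $h_\gamma\in\calP_\gamma$ and $\Lip(h_\gamma)=\max\{\gamma/2,\ 2^{1+2/\gamma}\}$.
\end{proposition}

\section{Examples and Discussion}

\textbf{1) Pure and Weak Greedy Algorithms:} For $s=1$ we have $\eta=t\le1$, so the exact order is $n^{-\alpha^S_t}$ for every $t$. The case $t=1$ solves the problem from \cite{book} mentioned in the introduction.

\textbf{2) $L_2$-Boosting with a Small Learning Rate:} With an exact base learner, the exponent rises from $0.182\ldots$ at $s=1$ to $0.34\ldots$ as $s\to0$. An inexact base learner can cancel this gain. For instance, with $t=1/2$, the exponent stays below that of the pure greedy algorithm for every $s$.

\textbf{3) Greedy Coordinate Descent:} Let $\bX$ be a matrix with unit columns, and let $\bff=\bX\bw_*$ with $\|\bw_*\|_1\le1$. For $t=1$, the iteration \eqref{alg} is greedy coordinate descent on $\frac12\|\bX\bw-\bff\|^2$ with step size $s$, started from $\bw_0=0$. Theorem \ref{thm:rate}.I bounds the weights independently of the size and conditioning of $\bX$:
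\begin{align*}
 \|\bw_n\|_1\le\ell_n\le C\,\|\bX\bw_n-\bff\|^{-2/\gamma_\eta}.
\end{align*}
In the instance of Theorem \ref{thm:rate}.II, the target is the midpoint of two atoms. Keeping these and the first $n$ selected atoms gives a matrix with $n+2$ columns. For this matrix, both the bound on the weights and the bound on the residual are attained at step $n$, up to constants.

\subsection{Discussion}

Theorem \ref{thm:value}.II explains why the lower bound of \cite{ks} could not be extended to small shrinkage. Only one profile can attain Sil'nichenko's exponent, and for small $s$ it is not the Gram kernel of any family of vectors.

Our results concern the optimization error for the worst dictionary. Particular dictionaries, such as trees of bounded depth, may admit faster rates. The constants depend on $s$ and $t$, so the limit $s\to0$ is a statement about exponents, taken after $n\to\infty$.

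\section{Outline of the Proofs}

\subsection{Outline of the Proof of Theorem \ref{thm:rate}.I}

We join the residuals into a curve parametrized by the accumulated step length. Along this curve, $\|\bR\|^2$ decreases at a rate of about $\eta Q$ or more. After summation by parts, the right side of \eqref{eq:key} therefore exceeds the left side by at most a constant and some discretization errors. We now halve the shrinkage from a step $N$ onward. This makes the rest of the curve more efficient, and lowers the right side relative to the left by a fixed multiple of $\ell_N^\gamma\|\br_N\|^2$. Since \eqref{eq:key} must still hold, this quantity is bounded.

\subsection{Outline of the Proof of Theorem \ref{thm:rate}.II}

We realize an optimal profile as the Gram kernel of a curve, and sample the curve on a grid. To the $j$th sample we add a small component in a new orthogonal direction. The sizes of these components solve a stable linear recursion, chosen so that each increment is exactly one step with shrinkage $s$. The Lipschitz bound on the profile then gives the selection rule in \eqref{alg}. Sampling causes relative errors of order $1/j$. We absorb them by adding a faster decaying kernel from Proposition \ref{prop:example}, which leaves the exponent unchanged.

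\subsection{Outline of the Proof of Theorem \ref{thm:value}}

Symmetry and the Lipschitz bound give Sil'nichenko's inequality, and equality determines the profile. Condition \eqref{eq:criterion} says that its Fourier transform is nonnegative. At $\eta=2$, the Lipschitz bound limits the second moment of the variable $X$ in Fact \ref{fact}, and it also forces the characteristic function of $X$ to decay quickly. An uncertainty inequality between these two properties bounds $\alpha_2$ from below. An explicit profile bounds it from above.

\section{Conclusion}

We determined the order of convergence of matching pursuit for every constant shrinkage and weakness parameter, and showed that small shrinkage is more effective than was previously known. It remains open whether $\alpha_2$ has a closed form. Other natural questions are the dependence of the constants on $s$ and the optimal rate for shrinkage that varies with $n$.

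\appendix

\subsection{Proof of Theorem \ref{thm:rate}.I}

\begin{proof}
Write $\gamma=\gamma_\eta$ and $E_n=\|\br_n\|^2$, and assume $\bff\ne0$. Let $B\ge1$ be a constant to be chosen, and put $b_n=B+\ell_n$. In Steps 1--3, $C$ denotes constants that depend on $s$ and $t$ but not on $B$.

Fix a horizon, and let $N$ maximize $b_n^\gamma E_n$ up to that horizon. Put $M=b_N^\gamma E_N$. We will bound $M$. If $N=0$, then $M\le B^\gamma$, so assume $N\ge1$.

\emph{Step 1: a modified run.} Let $\calD'=\{\pm\bff,\pm\bd_0,\dots,\pm\bd_{N-1}\}$ and $\|\br\|_\circ=\max_{\bd\in\calD'}\ip{\br}{\bd}$. This is a norm on the finite-dimensional span of $\calD'$, and $\|\br\|_\circ\le\|\br\|_*\le\|\br\|$.

Keep $\br_0,\dots,\br_N$. For $n\ge N$, redefine the run by choosing $\bd_n\in\calD'$ with $q_n:=\ip{\br_n}{\bd_n}=\|\br_n\|_\circ$, and by using shrinkage $s/2$. Thus, with $s_n=s$ for $n<N$ and $s_n=s/2$ for $n\ge N$,
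\begin{align*}
 \br_{n+1}=\br_n-s_nq_n\bd_n,\qquad b_{n+1}=b_n+s_nq_n .
\end{align*}
Since $\|\bd_n\|\le1$, we have for all $n$
\begin{align}\label{eq:descent}
 \Delta_n:=E_n-E_{n+1}\ge s_n(2-s_n)q_n^2,\qquad t\|\br_n\|_\circ\le q_n\le\sqrt{E_n}\le1 .
\end{align}
In particular,
\begin{align}\label{eq:ratio}
 b_{n+1}^\gamma\le(1+C/b_n)\,b_n^\gamma .
\end{align}
By equivalence of norms in finite dimension, $E_n$ tends to zero geometrically. Hence $b_\infty=\lim b_n$ is finite, and all sums below converge.

Define $\bR$ by linear interpolation of $\bR(0)=0$ and $\bR(b_n)=\br_n$, with $\bR=0$ on $[b_\infty,\infty)$. Its derivative is $\bff/B$, $-\bd_n$ or $0$, and so lies in the convex hull of $\calD'$. Therefore Proposition \ref{prop:key} applies with $Q(x)=\|\bR(x)\|_\circ$.

\emph{Step 2: the two sides of \eqref{eq:key}.} Put
\begin{align*}
 w_n=b_n^\gamma\Delta_n,\qquad S=\sum_{n\ge N}w_n,\qquad Z=\sum_{n\ge0}\frac{w_n}{b_n}.
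\end{align*}
Note that $S\ge b_N^\gamma E_N=M$.

On $[b_n,b_{n+1}]$ we have $\|\bR\|^2\ge E_{n+1}-\frac14\|\br_n-\br_{n+1}\|^2\ge E_{n+1}-C\Delta_n$. Summation by parts and \eqref{eq:ratio} give
\begin{align}\label{eq:left}
 \gamma\int_0^\infty x^{\gamma-1}\|\bR\|^2dx\ \ge\ \sum_{n\ge0}(b_{n+1}^\gamma-b_n^\gamma)(E_{n+1}-C\Delta_n)\ \ge\ \sum_{n\ge0}w_n-B^\gamma-CZ .
\end{align}

By convexity of $\|\cdot\|_\circ$ and \eqref{eq:descent},
\begin{align*}
 t\int_{b_n}^{b_{n+1}}x^\gamma Q\,dx\ \le\ b_{n+1}^\gamma s_nq_n\,\frac{q_n+q_{n+1}}2 .
\end{align*}
For $n\ne N-1$ we have $s_n=s_{n+1}$, so the right side is at most $\frac34b_{n+1}^\gamma s_nq_n^2+\frac14b_{n+2}^\gamma s_{n+1}q_{n+1}^2$. For $n=N-1$, it is at most $\frac34b_N^\gamma sq_{N-1}^2+b_N^\gamma q_{N-1}q_N$. Also, $Q\le1$ on $[0,B]$. With $\theta=(2-s)/(2-s/2)<1$, we obtain from \eqref{eq:descent} and \eqref{eq:ratio}
\begin{align}
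 \eta\int_0^\infty x^\gamma Q\,dx
 &\le 2B^{\gamma+1}+(2-s)\sum_{n\ge0}b_{n+1}^\gamma s_nq_n^2+2b_N^\gamma q_{N-1}q_N\nonumber\\
 &\le 2B^{\gamma+1}+\sum_{n<N}w_n+\theta S+CZ+2b_N^\gamma q_{N-1}q_N .\label{eq:right}
\end{align}
Combining \eqref{eq:key}, \eqref{eq:left} and \eqref{eq:right} yields
\begin{align}\label{eq:gain}
 (1-\theta)S\le3B^{\gamma+1}+CZ+2b_N^\gamma q_{N-1}q_N .
\end{align}

\emph{Step 3: the error terms.} The terms of $Z$ with $n\ge N$ sum to at most $S/B$. For $i\ge0$, consider the indices $n<N$ with $2^iB\le b_n<2^{i+1}B$. If $k$ is the first of them, then their $w_n$ sum to at most $(2b_k)^\gamma E_k\le2^\gamma M$. Hence
\begin{align*}
 Z\le (S+2^{\gamma+1}M)/B\le CS/B .
\end{align*}
By the choice of $N$, we have $b_{N-1}^\gamma E_{N-1}\le b_N^\gamma E_N$, so \eqref{eq:ratio} gives $\Delta_{N-1}\le CE_N/B$. By \eqref{eq:descent},
\begin{align*}
 b_N^\gamma q_{N-1}q_N\le Cb_N^\gamma\sqrt{\Delta_{N-1}E_N}\le CS/\sqrt B .
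\end{align*}
Thus \eqref{eq:gain} becomes $(1-\theta)S\le3B^{\gamma+1}+CS/\sqrt B$. Choose $B$ so that $C/\sqrt B\le(1-\theta)/2$. Then $M\le S\le6B^{\gamma+1}/(1-\theta)$. The horizon was arbitrary, so $b_n^\gamma E_n$ is bounded along the original run by a constant that depends only on $s$ and $t$. This proves the second inequality.

\emph{Step 4: the rate.} We return to the original run and conclude as in \cite{devore}. Since $\br_n=\bff-s\sum_{k<n}q_k\bd_k$,
\begin{align*}
 E_n\le(1+\ell_n)\|\br_n\|_*\le b_nq_n/t .
\end{align*}
Put $m=1+2/\gamma$. Then $\Delta_n\ge s(2-s)t^2E_n^2/b_n^2\ge cE_n^{m+1}$. As long as $E_{n+1}>0$, convexity gives
\begin{align*}
 E_{n+1}^{-m}\ge E_n^{-m}+mE_n^{-m-1}\Delta_n\ge E_n^{-m}+mc .
\end{align*}
Therefore $E_n\le(mcn)^{-1/m}$, and $1/m=2\alpha_\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}.II}

\begin{proof}
Write $\gamma=\gamma_\eta$, and take $g\in\calP_\gamma$ with $\eta\Lip(g)\le\gamma$.

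\emph{Step 1: a kernel with slack.} We claim that there is $\gamma'\in(\gamma,2\gamma+2)$ with
\begin{align*}
 \lambda:=\eta\Lip(h_{\gamma'})<\gamma' .
\end{align*}
Since $\eta<2$, Proposition \ref{prop:example} reduces this to $\eta\,2^{1+2/\gamma'}<\gamma'$. That inequality holds at $\gamma'=2\gamma+2$, because $\eta\le\gamma$ and $2^{1/(1+\gamma)}<e^{1/(1+\gamma)}<(1+\gamma)/\gamma$. By continuity, it holds for slightly smaller $\gamma'$.

The kernel
\begin{align*}
 G(x,y)=x^{-\gamma}g(y/x)+x^{-\gamma'}h_{\gamma'}(y/x)
\end{align*}
is positive definite. Hence $G(x,y)=\ip{\bR(x)}{\bR(y)}$ for a map $\bR$ from $(0,\infty)$ to its reproducing kernel Hilbert space. Define the decreasing functions
\begin{align*}
 V(x)=\gamma x^{-\gamma-1}+\lambda x^{-\gamma'-1},\qquad W(x)=\gamma x^{-\gamma-1}+\gamma'x^{-\gamma'-1}=-\frac{d}{dx}G(x,x).
\end{align*}
For $x>0$ and $y,y'\ge0$, we have
\begin{align}\label{eq:lip}
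 G(x,0)=0,\qquad |G(x,y)-G(x,y')|\le V(x)\,|y-y'|/\eta .
\end{align}

\emph{Step 2: the grid.} Let $b(u)$ solve $b'=V(b)$ with $b(0)=1$. For integers $j\ge1$, put $b_j=b(j)$, $V_j=V(b_j)$ and $W_j=W(b_j)$. The derivative of $b^{\gamma+2}$ lies between two positive constants, so $b(u)^{\gamma+2}\asymp1+u$. Consequently $(\log b)'=O(u^{-1})$ and $(\log b)''=O(u^{-2})$. We also have
\begin{align}\label{eq:asym}
 b_{j+1}-b_j\le V_j,\qquad V_j^2\asymp\frac{b_j^{-\gamma}}{j}\asymp j^{-1-2\alpha_\eta},\qquad \frac{W_j}{V_j}-1\asymp j^{-\sigma},\qquad \sigma:=\frac{\gamma'-\gamma}{\gamma+2}\in(0,1).
\end{align}
Consecutive terms of each of $b_j$, $V_j$ and $W_j$ have ratio $1+O(1/j)$.

For fixed $i,k\ge0$, we claim that
\begin{align}\label{eq:shift}
 G(b_{j+i},b_{j+k})-G(b_{j+i+1},b_{j+k+1})=W_jV_j+O(V_j^2/j).
\end{align}
Indeed, $v_j=b_{j+k}/b_{j+i}$ satisfies $v_j=1+O(j^{-1})$ and $v_{j+1}-v_j=O(j^{-2})$. Since $g$ is Lipschitz and $g(1)=1$, the first summand of $G$ contributes
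\begin{align*}
 (b_{j+i}^{-\gamma}-b_{j+i+1}^{-\gamma})\,g(v_j)+b_{j+i+1}^{-\gamma}\bigl(g(v_j)-g(v_{j+1})\bigr)=\gamma b_j^{-\gamma-1}V_j+O(b_j^{-\gamma}j^{-2}).
\end{align*}
The second summand contributes the same expression with $\gamma'$ in place of $\gamma$. This proves \eqref{eq:shift}.

Fix an integer $K\ge4/(st)$ and put
\begin{align*}
 \bar\bR_j=\frac1K\sum_{i=0}^{K-1}\bR(b_{j+i}),\qquad D_j=\|\bar\bR_j\|^2-\|\bar\bR_{j+1}\|^2,\qquad P_j=\|\bar\bR_j-\bar\bR_{j+1}\|^2 .
\end{align*}
Note that $\bar\bR_j-\bar\bR_{j+1}=(\bR(b_j)-\bR(b_{j+K}))/K$ and $b_{j+K}-b_j\le KV_j$. Expanding the squares and using \eqref{eq:shift} and \eqref{eq:lip} gives
\begin{align}\label{eq:DP}
 D_j=W_jV_j+O(V_j^2/j),\qquad P_j-P_{j+1}=O(V_j^2/j),\qquad P_j\le\frac{2V_j^2}{\eta K}\le\frac{sV_j^2}{2(2-s)} .
\end{align}
For all $j$ and $k$, \eqref{eq:lip} also gives
\begin{align}\label{eq:cross}
 |\ip{\bar\bR_j}{\bar\bR_k-\bar\bR_{k+1}}|\le V_jV_k/\eta,\qquad |\ip{\bar\bR_j}{\bar\bR_k}|\le V_jb_{k+K}/\eta .
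\end{align}

\emph{Step 3: orthogonal corrections.} Define real numbers by
\begin{align}\label{eq:rec}
 z_j=\tfrac12\bigl(sD_j-(2-s)P_j\bigr),\qquad \epsilon_1=0,\qquad \epsilon_{j+1}=z_j-(1-s)\epsilon_j .
\end{align}
By \eqref{eq:asym} and \eqref{eq:DP}, we have $z_j-z_{j+1}=O(V_j^2/j)$, and $z_j\ge sV_j^2/4$ for large $j$. The differences $\delta_j=\epsilon_j-z_j/(2-s)$ obey
\begin{align*}
 \delta_{j+1}=-(1-s)\delta_j+\frac{z_j-z_{j+1}}{2-s}.
\end{align*}
Here $|1-s|<1$, and consecutive terms of $V_j^2/j$ have ratio tending to one. Hence $\delta_j=O(V_j^2/j)$. It follows that $\epsilon_j>0$ for large $j$, and that
\begin{align*}
 \Delta_j:=D_j+\epsilon_j-\epsilon_{j+1}=W_jV_j+O(V_j^2/j).
\end{align*}
Since $\sigma<1$, the slack $W_jV_j-V_j^2\asymp V_j^2j^{-\sigma}$ dominates the error term. Also, $\Delta_{j+1}/\Delta_j\to1$. We can therefore choose $J$ such that, for all $j\ge J$,
\begin{align}\label{eq:J}
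 \epsilon_j>0,\qquad \Delta_j>V_j^2,\qquad |1-s|\,q_j<q_{j+1},\qquad\text{where } q_j:=\sqrt{\frac{\Delta_j}{s(2-s)}} .
\end{align}

Enlarge the Hilbert space by orthonormal vectors $\be_0,\be_1,\dots$ orthogonal to it. For $j\ge J$, set
\begin{align*}
 \bu_j=\bar\bR_j+\sqrt{\epsilon_j}\,\be_j,\qquad \bd_j=\frac{\bu_j-\bu_{j+1}}{sq_j}.
\end{align*}
Then $\|\bu_j\|^2-\|\bu_{j+1}\|^2=\Delta_j$. The recursion \eqref{eq:rec} is equivalent to $(2-s)(P_j+\epsilon_j+\epsilon_{j+1})=s\Delta_j$, that is, to $\|\bu_j-\bu_{j+1}\|^2=s^2q_j^2$. Therefore
\begin{align}\label{eq:step}
 \|\bd_j\|=1,\qquad \ip{\bu_j}{\bd_j}=\frac{\Delta_j+s^2q_j^2}{2sq_j}=q_j,\qquad \bu_{j+1}=\bu_j-sq_j\bd_j .
\end{align}

\emph{Step 4: the selection rule.} For a small $\kappa>0$, let
\begin{align*}
 \bff=\kappa\bu_J,\qquad \bd_\pm=\bff\pm\sqrt{1-\|\bff\|^2}\,\be_0,\qquad \calD=\{\pm\bd_+,\pm\bd_-\}\cup\{\pm\bd_k:k\ge J\}.
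\end{align*}
Since $\bff=(\bd_++\bd_-)/2$, Assumptions \ref{ass} hold. Fix $j\ge J$. We check that every atom $\bd\ne\pm\bd_j$ satisfies $|\ip{\bu_j}{\bd}|<q_j/t$.
\begin{itemize}
\item If $k\notin\{j-1,j\}$, then $\bd_k$ is orthogonal to $\be_j$. By \eqref{eq:cross} and \eqref{eq:J},
\begin{align*}
 |\ip{\bu_j}{\bd_k}|\le\frac{V_jV_k}{\eta sq_k}<\frac{s(2-s)q_jq_k}{\eta sq_k}=\frac{q_j}t .
\end{align*}
\item If $k=j-1\ge J$, then $|\ip{\bu_j}{\bd_k}|=|1-s|\,q_{j-1}<q_j$ by \eqref{eq:step} and \eqref{eq:J}.
\item We have $\ip{\bu_j}{\bd_\pm}=\kappa\ip{\bu_j}{\bu_J}$. For $j>J$, its absolute value is at most $\kappa V_jb_{J+K}/\eta$ by \eqref{eq:cross}, and $V_j<q_j$. One sufficiently small $\kappa$ therefore makes it less than $q_j$ for all $j\ge J$.
\end{itemize}
By \eqref{eq:step} and homogeneity, $\br_n=\kappa\bu_{J+n}$ is a run of \eqref{alg}. If $t=1$, it is the only run. The selected atoms are distinct up to sign, because $\bd_j$ involves exactly $\be_j$ and $\be_{j+1}$ among the added vectors. Finally, \eqref{eq:asym} and \eqref{eq:J} give
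\begin{align*}
 \|\br_n\|^2\ge\kappa^2\sum_{j\ge J+n}\Delta_j\ge\kappa^2\sum_{j\ge J+n}V_j^2\asymp n^{-2\alpha_\eta},\qquad
 \ell_n\ge\kappa s\sum_{j=J}^{J+n-1}V_j\asymp n^{1/(2+\gamma)} .
\end{align*}
\end{proof}

\subsection{Proof of Theorem \ref{thm:value}.I}

\begin{proof}
Let $\eta<\eta'\le2$ and $\gamma=\gamma_{\eta'}$. Take $g\in\calP_\gamma$ with $\eta'\Lip(g)\le\gamma$. For $0<\delta<\gamma$, put $g_\delta(v)=g(v)\min\{1,v\}^\delta$. Then
\begin{align*}
 x^{-(\gamma-\delta)}g_\delta(y/x)=x^{-\gamma}g(y/x)\,\min\{x^\delta,y^\delta\}
\end{align*}
is a product of positive definite kernels. Since $|g(v)|\le v\Lip(g)$, we also have $\Lip(g_\delta)\le(1+\delta)\Lip(g)$. Thus $g_\delta\in\calP_{\gamma-\delta}$, and $\eta\Lip(g_\delta)\le\gamma-\delta$ for small $\delta$. Hence $\gamma_\eta<\gamma_{\eta'}$.

In particular, $\lim_{\eta\uparrow2}\gamma_\eta$ exists and is at most $\gamma_2$. By Lemma \ref{lem:compact}, this limit is feasible in \eqref{eq:crit} for $\eta=2$, so it equals $\gamma_2$.
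\end{proof}

\subsection{Proof of Theorem \ref{thm:value}.II}

\begin{proof}
\emph{Step 1: the inequality.} Let $g\in\calP_\gamma$ with $\Lip(g)\le A:=\gamma/\eta$. Symmetry of the kernel means that $g(1/v)=v^\gamma g(v)$. Put $\tau=\tau(\gamma)$ and $v_0=e^{-\tau}$, so that $v_0^{\gamma+2}=1/(1+\gamma)$. Then
\begin{align}\label{eq:chain}
 1-A(1/v_0-1)\le g(1/v_0)=v_0^\gamma g(v_0)\le Av_0^{\gamma+1}.
\end{align}
The inequality between the two ends rearranges to $\eta\le\Phi(\gamma)$. Hence $\gamma_\eta\ge\gamma^S_\eta$.

\emph{Step 2: the equality case.} Now let $\gamma=\gamma_\eta^S$. Both inequalities in \eqref{eq:chain} must be equalities. This forces $g$ to be affine on $[0,v_0]$ and on $[1,1/v_0]$, and symmetry determines the rest:
\begin{align}\label{eq:forced}
 g(v)=\begin{cases}
 Av, & 0\le v\le v_0,\\
 v^{-\gamma}(1+A-A/v), & v_0\le v\le1,\\
 1+A-Av, & 1\le v\le1/v_0,\\
 Av^{-\gamma-1}, & v\ge1/v_0 .
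 \end{cases}
\end{align}
This function is continuous, and it is continuously differentiable at $v_0$ and $1/v_0$. It is also $A$-Lipschitz. This is immediate on all pieces but the second. On the second piece, $g''$ has the sign of $\gamma(1+A)v-A(\gamma+2)\le\gamma-2A\le0$, so $g'$ decreases from $A$ to $A-\gamma\ge-A$. Thus $\gamma_\eta=\gamma^S_\eta$ if and only if the kernel of \eqref{eq:forced} is positive definite.

Put $k=1+\gamma/2$. The function $c$ of Fact \ref{fact} is
\begin{align*}
 c(u)=(1+A)e^{\gamma|u|/2}-Ae^{k|u|}\quad\text{for }|u|\le\tau,\qquad c(u)=Ae^{-k|u|}\quad\text{for }|u|\ge\tau .
\end{align*}
Its derivative jumps only at $0$. In the sense of distributions, with $\delta_0$ the Dirac mass,
\begin{align*}
 k^2c-c''=(2A-\gamma)\,\delta_0+(1+A)(1+\gamma)\,e^{\gamma|u|/2}\,\mathbf 1_{\{|u|\le\tau\}} .
\end{align*}
The equation $\Phi(\gamma)=\eta$ gives $(1+A)(1+\gamma)=A(2+\gamma)e^\tau$. Hence the Fourier transform of the right side at frequency $\omega/\tau$ is $2A$ times the left side of \eqref{eq:criterion}. It also equals $(k^2+\omega^2/\tau^2)\,\hat c(\omega/\tau)$. The criterion now follows from Fact \ref{fact}.

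\emph{Step 3: the two ranges.} Put $z=\gamma\tau/2$, and let $I(\omega)$ be the integral in \eqref{eq:criterion}. The derivative of $\tau(\gamma)$ has the sign of $\frac{2+\gamma}{1+\gamma}-\log(1+\gamma)$. So $\tau$ first increases and then decreases, and it is increasing on $(0,2]$.

Suppose that $\eta\le6/5$. Since $\Phi(1.5)=1.228\ldots$, we have $\gamma<1.5$, $\tau<0.262$ and $z<0.197$. Hence
\begin{align*}
 I(\omega)\ge\frac{\sin\omega}\omega-\int_0^1(e^{zx}-1)\,dx\ge-0.22-0.11 .
\end{align*}
The left side of \eqref{eq:criterion} is therefore at least $0.4-1.3\cdot0.917\cdot0.33>0$.

Suppose that $4/3\le\eta\le2$. Since $\Phi(1.65)=1.318\ldots$ and $\Phi(3.15)=2.003\ldots$, we have $1.65<\gamma<3.15$. Hence $0.267<\tau<1/e$ and $0.22<z<0.58$. At $\omega=3\pi/2$ we have $\omega\ge ze^z$, and so
\begin{align*}
 I(\omega)=-\frac{\omega e^z+z}{\omega^2+z^2}\le-\frac{e^z}\omega .
\end{align*}
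The left side of \eqref{eq:criterion} is then at most $\frac13-\frac2{3\pi}e^{0.487}\log2.65<\frac13-0.336<0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:value}.III}

\begin{proof}
For $\gamma>0$, put $\rho=\gamma/(2+\gamma)$ and $\beta=\gamma/2=\rho/(1-\rho)$. We use the substitution
\begin{align}\label{eq:subst}
 v=e^{-(1-\rho)u},\qquad \varphi(u)=e^{-\rho u}g(v),\qquad\text{for which}\qquad e^u\bigl(\rho\varphi(u)+\varphi'(u)\bigr)=-(1-\rho)\,g'(v).
\end{align}
In the notation of Fact \ref{fact}, $\varphi(u)=c(-(1-\rho)u)$. The constraint $\Lip(g)\le\beta$, which is that of \eqref{eq:crit} for $\eta=2$, becomes
\begin{align}\label{eq:ode}
 |\rho\varphi(u)+\varphi'(u)|\le\rho e^{-u}\qquad\text{for almost every }u\in\bbR .
\end{align}

\emph{Step 1: $\alpha_2>0.3445$.} Take an optimal $g$, so that $\rho=2\alpha_2$. By Fact \ref{fact}, $\varphi(u)=\bbE\cos(uX)$ for some $X$. For $v\ge1$ we have $g(v)\ge1-\beta(v-1)$. Thus, as $u\downarrow0$,
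\begin{align*}
 \varphi(u)=\varphi(-u)\ge(1+\beta)e^{\rho u}-\beta e^u=1-\frac{\rho u^2}2+O(u^3).
\end{align*}
Fatou's lemma, applied to $2(1-\cos uX)/u^2$, gives $\bbE X^2\le\rho$. In particular, $\varphi'(u)=-\bbE[X\sin(uX)]$ is continuous, and \eqref{eq:ode} holds everywhere. From $g(v)\le\beta v$, from \eqref{eq:ode}, and from $\rho(1+\beta)=\beta$, we get
\begin{align}\label{eq:tails}
 \varphi(u)\le\beta e^{-u},\qquad -\varphi'(u)\le\beta e^{-u}.
\end{align}

For every real $\vartheta$, we have
\begin{align}\label{eq:minorant}
 \vartheta^2\ \ge\ \frac{2\pi^2}3-4\sum_{j\ge1}\Bigl(\frac{\cos j\vartheta}{j^2}+\frac{\vartheta\sin j\vartheta}j\Bigr).
\end{align}
Indeed, the right side vanishes at multiples of $2\pi$. Otherwise, write $\vartheta=\phi+2\pi k$ with $0<\phi<2\pi$ and $k$ an integer. The classical Fourier series
\begin{align*}
 \sum_{j\ge1}\frac{\cos j\phi}{j^2}=\frac{\pi^2}6-\frac{\pi\phi}2+\frac{\phi^2}4,\qquad \sum_{j\ge1}\frac{\sin j\phi}j=\frac{\pi-\phi}2
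\end{align*}
show that the left side of \eqref{eq:minorant} exceeds the right side by $4\pi^2k(k+1)\ge0$.

Put $\vartheta=2X$ in \eqref{eq:minorant} and take expectations. The partial sums of $\sum_j j^{-1}\sin j\vartheta$ are uniformly bounded and $\bbE|X|<\infty$, so we may integrate term by term. Using \eqref{eq:tails}, we find
\begin{align*}
 \frac{\pi^2}6\le\rho+\sum_{j\ge1}\Bigl(\frac{\varphi(2j)}{j^2}-\frac{2\varphi'(2j)}j\Bigr)
 \le\rho+\frac\rho{1-\rho}\sum_{j\ge1}e^{-2j}\Bigl(\frac1{j^2}+\frac2j\Bigr).
\end{align*}
The last sum is less than $0.4311$. If $\rho\le0.689$, then the right side is less than $1.6442<\pi^2/6$, a contradiction. Hence $2\alpha_2>0.689$.

\emph{Step 2: $\alpha_2<0.347$.} Let $L=1.239$ and $\omega=\pi/(2L)$, and define
\begin{align*}
 \psi(x)=\cos(\omega x)\,\mathbf 1_{\{|x|\le L\}},\qquad T=\psi*\psi,\qquad F=\tfrac12e^{-|\cdot|}*T .
\end{align*}
The function $F$ is even, integrable and twice continuously differentiable. It satisfies $F-F''=T$, and its Fourier transform is $\hat\psi(\xi)^2/(1+\xi^2)\ge0$. Direct integration gives
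\begin{align*}
 T(0)=L,\qquad \int\psi(x)e^x\,dx=\frac{2\omega\cosh L}{1+\omega^2},\qquad
 \bigl(\tfrac12e^{-|\cdot|}*\psi\bigr)(x)=\frac{\cos\omega x+\omega e^{-L}\cosh x}{1+\omega^2}\quad\text{for }|x|\le L .
\end{align*}
Consequently $F(0)=F_0$, and $F(u)=F_1e^{-u}$ for $u\ge2L$, where
\begin{align*}
 F_0=\frac L{1+\omega^2}+\frac{\omega^2(1+e^{-2L})}{(1+\omega^2)^2}=0.73148\ldots,\qquad
 F_1=\frac{2\omega^2\cosh^2L}{(1+\omega^2)^2}=1.65521\ldots .
\end{align*}

Set $\rho=L/F_0-1=0.69382\ldots$ and $H(u)=e^u(\rho F(u)+F'(u))$. Then
\begin{align*}
 H'(u)=e^u\bigl((1+\rho)p(u)-T(u)\bigr),\qquad p(u):=F(u)+F'(u)=\int_0^\infty e^{-x}T(u+x)\,dx .
\end{align*}
The choice of $\rho$ gives $H'(0)=0$. The function $T$ is log-concave, being a convolution of log-concave functions. Hence $T(u+x)/T(u)$ is nonincreasing in $u\in(-2L,2L)$ for each $x\ge0$, and so is $p/T$. Moreover, $T=0\le p$ for $u\le-2L$, and $T=p=0$ for $u\ge2L$.

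It follows that $H$ increases from $0$ to $\rho F_0$ on $(-\infty,0]$, and then decreases to $-(1-\rho)F_1$. Since
\begin{align*}
 (1-\rho)F_1<0.5069<0.5075<\rho F_0 ,
\end{align*}
we have $|H|\le\rho F_0$. Thus $\varphi=F/F_0$ satisfies \eqref{eq:ode}. Also, $e^{\rho u}\varphi(u)\to0$ as $u\to\infty$. By \eqref{eq:subst} and Fact \ref{fact}, $\varphi$ defines a profile $g\in\calP_\gamma$ with $\gamma=2\rho/(1-\rho)$ and $\Lip(g)\le\gamma/2$. Therefore $\alpha_2\le\rho/2<0.347$.
\end{proof}

\subsection{Auxiliary Results}

\begin{proof}[Proof of Proposition \ref{prop:key}]
We may assume that $\bR$ is not identically zero. First take $0<\gamma<\gamma_\eta$, and set
\begin{align*}
 g(v)=\int_0^\infty x^{\gamma-1}\ip{\bR(x)}{\bR(vx)}\,dx .
\end{align*}
Then $g(0)=0$, $g(1)>0$ and $\Lip(g)\le\int_0^\infty x^\gamma Q(x)\,dx$. A change of variables gives
\begin{align*}
 x^{-\gamma}g(y/x)=\int_0^\infty\lambda^{\gamma-1}\ip{\bR(\lambda x)}{\bR(\lambda y)}\,d\lambda ,
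\end{align*}
which is a positive definite kernel. Hence $g/g(1)\in\calP_\gamma$. Since $\gamma<\gamma_\eta$, Definition \ref{def:crit} forces $\gamma g(1)<\eta\Lip(g)$. This gives \eqref{eq:key} for our $\gamma$. Letting $\gamma\uparrow\gamma_\eta$ and using dominated convergence completes the proof.
\end{proof}

\begin{lemma}\label{lem:compact}
Let $\mathcal F$ be the set of pairs $(\eta,\gamma)$ such that $\eta\Lip(g)\le\gamma$ for some $g\in\calP_\gamma$. Then $\mathcal F$ is closed in $(0,2]\times(0,\infty)$. The minimum in \eqref{eq:crit} is attained, and $\eta\le\gamma_\eta\le6$.
\end{lemma}

\begin{proof}
Let $(\eta_k,\gamma_k)\in\mathcal F$ converge to $(\eta,\gamma)\in(0,2]\times(0,\infty)$, with corresponding profiles $g_k$. These vanish at $0$ and have bounded Lipschitz constants. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a function $g$ with $\eta\Lip(g)\le\gamma$. Positive definiteness is preserved under pointwise limits, so $g\in\calP_\gamma$. Thus $\mathcal F$ is closed.

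Every profile has $\Lip(g)\ge g(1)-g(0)=1$, so $\gamma\ge\eta$ on $\mathcal F$. Proposition \ref{prop:example} gives $\Lip(h_6)=3$, so $(\eta,6)\in\mathcal F$ for all $\eta\le2$. The remaining claims follow.
\end{proof}

\begin{lemma}\label{lem:phi}
The function $\Phi$ is strictly increasing on $(0,\infty)$, and its range contains $(0,2]$.
\end{lemma}

\begin{proof}
Write $\tau=\tau(\gamma)$. Differentiation gives
\begin{align*}
 e^{-\tau}\Phi'(\gamma)=1-e^{-\tau}+\frac{1-\gamma\tau}{1+\gamma}\ \ge\ \frac1{1+\gamma}-\frac{\tau^2}2\ >\ 0 ,
\end{align*}
where we used $1-e^{-\tau}\ge\tau-\tau^2/2$ and $\log^2(1+\gamma)\le1+\gamma$. Finally, $\Phi(\gamma)\to0$ as $\gamma\to0$, and $\Phi(3.15)>2$.
\end{proof}

\end{document}
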